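# A Fourth-Root Law for the Cost and Imbalance of Nonconvex Economic Dispatch with Comparable Ramp Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how accurately a splitting algorithm can solve nonconvex dynamic economic dispatch in the global sense. We consider feasible problems with $N$ units, $T$ periods, Lipschitz costs, and ramp times within a constant factor of $\tau$ periods. Let $\Gamma=\max\{1,\min\{N^{1/4},(T/\tau)^{1/3}\}\}$. Firstly, we give a splitting algorithm, polynomial in $N,T,\tau$, whose output satisfies all unit constraints. Its cost exceeds the Lagrangian bound by $O(\Gamma)$ per period, and its power imbalance is $O(\Gamma)$ in every period. Secondly, we show that for $\tau\ge\Gamma$ and $T\ge2\tau$ these two errors cannot both be of smaller order in the worst case. Thirdly, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm makes both errors $o(N^{1/4})$, even relative to the global optimum. Finally, for exact balance under a fixed reserve margin, we show that the worst duality gap per period has an exponent in $N$ between $2/7$ and $1/2$. The lower bounds use time-dependent piecewise linear costs.

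## 1 Introduction

We begin with the separable problem
$$v^*=\min\Big\{F(x):=\sum_{i=1}^N F_i(x_i)\ \Big|\ r(x):=\sum_{i=1}^N x_i-d=0,\ \ x\in X:=\prod_{i=1}^N X_i\Big\}.\tag{1}$$
In dynamic economic dispatch (ED), $d\in\mathbb R^T$ is the load, $x_i\in\mathbb R^T$ is the output trajectory of unit $i$, and the initial output $x_{i,0}\in[l_i,u_i]$ is given. The cost is $F_i(x_i)=\sum_t f_{i,t}(x_{i,t})$, and
$$X_i=\{x_i\mid l_i\le x_{i,t}\le u_i,\ \ -D_i\le x_{i,t}-x_{i,t-1}\le U_i,\ \ t=1,\dots,T\}.$$
The functions $f_{i,t}$ need not be convex. Cubic costs and valve-point costs are typical examples.

Jian, Ma, Xu and Han [1] solve such problems by a monotone splitting SQP algorithm, and prove that accumulation points of its primal-dual sequence yield KKT points. Their experiments assess solutions by the relative error in cost, which the KKT conditions do not control. For example, let $N$ be even, $[l_i,u_i]=[0,1]$, $D_i=U_i=1/\tau$, $x_{i,0}=1/2$, $d_t=N/2$ and $f_{i,t}(x)=x(1-x)$. The constant schedule $1/2$ is a KKT point of cost $NT/4$, whereas $v^*\le N\tau/4$. This raises two questions. How close to the global optimum can splitting come in polynomial time? Can any other method do better?

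The classical tool is the Lagrangian bound
$$q(\lambda)=\min_{x\in X}\{F(x)-\lambda^\top r(x)\},\qquad q^*=\sup_\lambda q(\lambda)\le v^*.$$
By the Shapley–Folkman lemma, $v^*-q^*$ is bounded by the number of coupling constraints times the nonconvexity of one block, up to a constant [2–5]. Recent two-stage algorithms attain such bounds constructively [6, 7]. For (1), they give an error $O(\min\{N,T\})$ per period, which is uninformative when $T\ge N$. If an imbalance is tolerated, Starr's estimate and its approximate versions [8, 9] give a root-mean-square error $O(\sqrt{\min\{N,T\}})$. Mixed-integer formulations [10] provide optimality certificates, but no polynomial running time.

These estimates treat a trajectory as indivisible. We allow a unit to pass from one trajectory to another, and find the best trade-off between the ramping this requires and the imbalance it removes. For feasible problems with Lipschitz costs and comparable ramp times (Assumption 1), the results are as follows.

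(i) A deterministic splitting algorithm has excess cost per period and maximal imbalance $O(\Gamma)$, where $\Gamma\le N^{1/4}$. The error per unit is therefore $O(N^{-3/4})$, for every horizon and every time resolution. No constraint qualification is needed (Theorem 1).

(ii) Relative to $q^*$, the order $\Gamma$ is sharp whenever $\tau\ge\Gamma$ and $T\ge2\tau$ (Theorem 2).

(iii) Relative to $v^*$, the order $N^{1/4}$ is optimal among all polynomial-time algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

(iv) The imbalance in (i) cannot be removed. With exact balance and a fixed reserve margin, the gap per period can be of order $N^{2/7}$, and it is always $O(\sqrt N)$ (Theorems 4 and 5).

Several tools come from earlier work. Averaging the responses of a dual subgradient method is standard [11]. Rounding by repeated halving goes back to [12]. We use the partial coloring theorem of [13, 14], combined with chaining as in [15]. Alon and Graur [16] alternate rounding and cutting in necklace splitting, and Lagrangian solutions are patched together in budgeted matching [17]. Theorem 3 adapts an idea of Charikar, Newman and Nikolov [18], who multiply a sparse hard system by a dense sign matrix.

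Section 2 presents the algorithm and Section 3 analyzes it. Section 4 proves the matching lower bounds. Section 5 treats exact balance, and Section 6 concludes.

**Notation.** We write $\Delta x_t=x_t-x_{t-1}$. A *switch* of a sequence $s$ is an index $t$ with $s_t\ne s_{t-1}$. Switches of an array are counted along its rows. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 2 Motivation and algorithm

**Assumption 1.** Problem (1) is feasible, $w_i:=u_i-l_i\in(0,1]$, and each $f_{i,t}$ is $L$-Lipschitz on $[l_i,u_i]$, with $L>0$. There are an integer $\tau\ge1$ and a number $\kappa\ge1$ such that
$$w_i/\tau\le D_i,\,U_i\le\kappa w_i/\tau\qquad\text{for all } i.$$

The condition $w_i\le1$ only fixes the unit of power. Define
$$\Gamma(n)=\max\{1,\min\{n^{1/4},(T/\tau)^{1/3}\}\},\qquad \Gamma=\Gamma(N).$$

The exponent $1/4$ has a heuristic explanation. Suppose that balance is enforced only every $h$ periods. In between, the units produce an imbalance of about $\sqrt N\,h/\tau$. Each enforced equation needs about one change of trajectory, which disturbs $\tau$ periods, so the changes cost about $\tau/h$ per period. The two quantities agree at $h=\tau N^{-1/4}$.

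We first show that the single-unit subproblems can be solved globally to any accuracy.

**Lemma 1.** Suppose that Assumption 1 holds and $\eta\in(0,1)$. Then $F_i(x_i)-\lambda^\top x_i$ can be minimized over $X_i$ to within $\eta T(L+\|\lambda\|_\infty)$ in $O(T\tau^2/\eta^2)$ operations.

**Proof** Contract a feasible trajectory toward the constant $x_{i,0}$ by the factor $1-\eta/2$. This creates a slack of at least $\eta w_i/(2\tau)$ in each ramp constraint. Round each entry toward $x_{i,0}$ on the grid $x_{i,0}+\frac{\eta w_i}{4\tau}\mathbb Z$. The result is feasible, and no entry has moved by more than $\eta$. The best grid trajectory is found by dynamic programming with at most $4\tau/\eta+1$ states per period. □

Next, let $a,b\in X_i$ and $s\in\{\pm1\}^T$. Their *hybrid* is
$$z_t=\tfrac12(a_t+b_t)+s_te_t,\qquad e=\tfrac12(a-b).\tag{2}$$
Note that $|e_t|\le1/2$ and $|\Delta e_t|\le\kappa/\tau$. The hybrid may violate the ramp limits, so we track it from the given initial output by
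$$x_t=\text{the projection of } z_t\text{ onto }[x_{t-1}-D_i,\ x_{t-1}+U_i].\tag{3}$$

**Lemma 2.** Under Assumption 1, the trajectory (3) belongs to $X_i$. Moreover, $x_t=z_t$ unless $s$ has a switch in $\{t-\tau+1,\dots,t\}$.

**Proof** Each $x_t$ lies between $x_{t-1}$ and $z_t$, so $x\in X_i$. Suppose that there is no such switch and that, say, $z=a$ on these periods. If $t\le\tau$, then $x$ follows $a$ from the start.

Let $t>\tau$. Since $a$ obeys the ramp limits, $x$ cannot jump across $a$ during these periods, and it stays on $a$ once they meet. If $x$ remained strictly below $a$, it would rise by $U_i$ in each of the $\tau$ periods. Then $x_t\ge l_i+\tau U_i\ge u_i\ge a_t$, a contradiction. The case where $x$ remains above $a$ is symmetric. □

We can now state the splitting and splicing algorithm (S-S algorithm for short).

**S-S algorithm**

**Step 0** (Initialization) Let $K$ be the least power of two with $K\ge5N^3T\tau^2$. Set $\alpha=L/N^2$ and $\lambda^1=0$.

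**Step 1** (Splitting) For $k=1,\dots,K$, the units compute in parallel points $x_i^k\in X_i$ that minimize $F_i(x_i)-(\lambda^k)^\top x_i$ to within $LT/N$. Then set $\lambda^{k+1}=\lambda^k-\alpha r(x^k)$. Unit $i$ stores the list $x_i^1,\dots,x_i^K$.

**Step 2** (Pairing) If every list has one member, output these trajectories and stop. Otherwise the lists have a common length $2m$. Divide each list into pairs, obtaining $(a_j,b_j)$ for $j=1,\dots,n=Nm$.

**Step 3** (Choosing signs) Compute $s\in\{\pm1\}^{n\times T}$ by Lemma 5 below. Of $s$ and $-s$, keep the one whose hybrids (2) have the smaller total cost.

**Step 4** (Splicing) Replace each pair by its trajectory (3), and return to Step 2.

**Remark 1.** Feasibility of (1) gives $\|r(x)\|_\infty\le N$ on $X$, so $\|\lambda^k\|_\infty\le LK$. Hence Lemma 1 with $\eta=1/(2NK)$ implements Step 1. Running times count real arithmetic operations and evaluations of the $f_{i,t}$.

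## 3 Error analysis

Let $\bar F=K^{-1}\sum_kF(x^k)$ and $\bar r=K^{-1}\sum_kr(x^k)$.

**Lemma 3.** Suppose that Assumption 1 holds. Then $\bar F\le q^*+2LT$ and $\|\bar r\|_2\le1/\tau$.

**Proof** For any $\lambda$, we have
$$\|\lambda^{k+1}-\lambda\|_2^2\le\|\lambda^k-\lambda\|_2^2-2\alpha(\lambda^k-\lambda)^\top r(x^k)+\alpha^2N^2T.$$
Also $F(x^k)-(\lambda^k)^\top r(x^k)\le q(\lambda^k)+LT$. Summing over $k$ gives
$$\bar F-\lambda^\top\bar r\le\max_k q(\lambda^k)+\tfrac32LT+\frac{\|\lambda\|_2^2}{2\alpha K}.\tag{4}$$
Taking $\lambda=0$ proves the first claim. Since $F$ varies by at most $LNT$ on $X$, we have $q^*\le v^*\le\bar F+LNT$. Taking $\lambda=-\alpha K\bar r$ therefore gives $\|\bar r\|_2^2\le5N^3T/K\le\tau^{-2}$. □

We use the following deterministic form [14, Theorem 1] of the Lovett–Meka theorem [13].

**Partial coloring theorem.** Let $v_1,\dots,v_m\in\mathbb R^n$ be unit vectors, let $y\in[-1,1]^n$, and let $\rho_k\ge0$ satisfy $\sum_k\exp(-\rho_k^2/16)\le n/32$. In deterministic polynomial time one can find $y'\in[-1,1]^n$ with at least $n/2$ entries in $\{\pm1\}$ and with $v_k^\top(y'-y)\le8\rho_k$ for all $k$.

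**Lemma 4.** Let $g_j=e_j\mathbf 1_{J_j}$ for $j=1,\dots,n$, where $|e_{j,t}|\le1$ and $|\Delta e_{j,t}|\le\kappa/\tau$. Suppose that the integer intervals $J_j$ lie in $[t_0,t_0+W)$. Given $y\in[-1,1]^n$, one can find in polynomial time $y'\in[-1,1]^n$ with at least $n/2$ entries in $\{\pm1\}$ and
$$\Big\|\sum_j(y_j'-y_j)g_j\Big\|_\infty\le C\Big(\frac{\kappa W}{\tau\sqrt n}+1\Big).$$
If all $J_j$ coincide, the term $1$ can be replaced by $1/\sqrt n$.

**Proof** For $n<2^{10}$, round every entry. Let $n\ge2^{10}$, write $g(t)=(g_{j,t})_j$, and consider only periods in $\bigcup_jJ_j$.

Let $\nu(t)$ count the pairs $(j,t')$ with $t'\le t$ for which exactly one of $t'-1,t'$ lies in $J_j$. Define the increasing function
$$\zeta(t)=\frac{t-t_0}{W}+\frac{\nu(t)}{2n}\in[0,2).$$
If $|\zeta(t)-\zeta(t')|\le\delta$, then $|t-t'|\le W\delta$, and at most $2n\delta$ intervals begin or end between these periods. Thus
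$$\|g(t)-g(t')\|_2\le\kappa W\delta\sqrt n/\tau+\sqrt{2n\delta}.\tag{5}$$
The last term is absent if the intervals coincide.

Put $\delta_k=2^{10-k}/n$. Classify the periods at level $k$ by $\lfloor\zeta(t)/\delta_k\rfloor$, and let $P_k(t)$ be the first period in the class of $t$. These partitions are nested, and level $k$ has at most $3\cdot2^{k-10}n$ classes. Stop at the first level with $\delta_k\le1/W$, where all classes are singletons.

Apply the partial coloring theorem to the following vectors, normalized and taken with both signs, omitting zero vectors:

- the vectors $g(P_0(t))$, with parameter $0$;
- the vectors $g(P_k(t))-g(P_{k-1}(t))$ for $k\ge1$, with parameter $4\sqrt{2k}$.

There is one vector per class, and $6\cdot2^{-10}n\sum_{k\ge0}2^k\exp(-2k)<n/32$, so the theorem applies. Telescoping and (5) give
$$|g(t)^\top(y'-y)|\le\sum_{k\ge1}32\sqrt{2k}\,\Big(2^{11-k}\frac{\kappa W}{\tau\sqrt n}+2^{6-k/2}\Big).$$
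Both claims follow. □

The next lemma is the main step. Its cuts are staggered, so that few units change trajectory at the same time.

**Lemma 5.** Let $e_1,\dots,e_n\in\mathbb R^T$ satisfy $|e_{j,t}|\le1$ and $|\Delta e_{j,t}|\le\kappa/\tau$. One can compute in polynomial time $s\in\{\pm1\}^{n\times T}$ such that

(a) $|\sum_js_{j,t}e_{j,t}|\le C\kappa\Gamma(n)$ for every $t$;

(b) any $\tau$ consecutive periods contain at most $32\Gamma(n)$ switches of $s$.

**Proof** A *piece* consists of a row $j$, an interval of periods, and a value in $[-1,1]$. It is *open* if its value is not $\pm1$. Initially each row is one piece of value $0$. We change values only through Lemma 4, applied to open pieces, and each application at least halves their number. Cutting a piece preserves its value.

Let $\ell_*$ be the least nonnegative integer with $4^{\ell_*}\ge\Gamma(n)$. Thus $4^{\ell_*}\le4\Gamma(n)$.

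*Initial stage.* Apply Lemma 4 as long as more than $256^{\ell_*}$ pieces are open. This is necessary only if $n^{1/4}>4^{\ell_*}$, and then $T/\tau\le64^{\ell_*}$. All intervals coincide, so the errors are dominated by a geometric series with sum at most
$$C(\kappa64^{\ell_*}+1)/16^{\ell_*}\le C\kappa4^{\ell_*}.$$
The remaining open pieces form one *family*, whose *span* is $[1,T+1)$.

*Stage $\ell$, for $\ell=\ell_*,\dots,0$.* Each current family has at most $256^\ell$ open pieces. Number them $a=0,1,\dots$ and put $V=64^\ell\tau/2$. Cut piece $a$ into its intersections with the intervals
$$\big[(k+a/256^\ell)V,\ (k+1+a/256^\ell)V\big),\qquad k\in\mathbb Z.$$
The nonempty parts with the same $k$ form a new family. Its span is the intersection of $[kV,(k+2)V)$ with the old span.

In each new family, apply Lemma 4 until at most $256^{\ell-1}$ pieces are open. This takes at most eight applications, each with error at most
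$$C(\kappa64^\ell/16^{\ell-1}+1)\le C\kappa4^\ell.$$
After stage $0$ no piece is open, and the values define $s$. There are never more than $nT$ pieces, so the procedure is polynomial.

*Proof of (a).* A period lies in the spans of at most two children of any family. Hence it lies in at most $2^{\ell_*-\ell+1}$ spans created at stage $\ell$. The total error at that period is at most
$$C\kappa4^{\ell_*}+\sum_{\ell\le\ell_*}2^{\ell_*-\ell+1}C\kappa4^\ell\le C\kappa\Gamma(n).$$

*Proof of (b).* A switch in $\{t-\tau+1,\dots,t\}$ requires a cut point in $I=(t-\tau,t]$. At stages $\ell\ge1$ we have $V\ge\tau$, so $I$ meets the spans of at most three children of any family. Thus it meets at most $3^{\ell_*-\ell}$ of the families that are cut at stage $\ell$.

The cut points of one family are distinct multiples of $V/256^\ell=\tau/(2\cdot4^\ell)$. At most $2\cdot4^\ell$ of them lie in $I$. The number of switches is therefore at most
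$$\sum_{\ell\le\ell_*}3^{\ell_*-\ell}\cdot2\cdot4^\ell\le8\cdot4^{\ell_*}\le32\Gamma(n).\qquad\square$$

**Theorem 1.** Suppose that Assumption 1 holds. The S-S algorithm runs in time polynomial in $N,T,\tau$ and returns $x\in X$ with
$$F(x)\le q^*+CL\Gamma T\le v^*+CL\Gamma T,\qquad \|r(x)\|_\infty\le C\kappa\Gamma.$$

**Proof** Consider a pass that shortens the lists from $2m$ to $m$. We follow the sums over all units of the average cost and the average output of their lists.

In each period, the hybrids for $s$ and $-s$ take the values $a_{j,t}$ and $b_{j,t}$ in some order. Hence the hybrids chosen in Step 3 cost at most half as much as all the $a_j$ and $b_j$ together. By Lemmas 2 and 5(b), in each period at most $32\Gamma(Nm)$ new trajectories differ from their hybrids, each by at most $1$.

The pass therefore increases the summed average cost by at most $32LT\,\Gamma(Nm)/m$. Together with Lemma 5(a), it also follows that the summed average output changes by at most $C\kappa\Gamma(Nm)/m$ in every period.

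Now $\Gamma(Nm)/m\le m^{-3/4}\Gamma$, and $m$ runs through powers of two. Summation gives
$$F(x)\le\bar F+CL\Gamma T,\qquad\|r(x)-\bar r\|_\infty\le C\kappa\Gamma.\tag{6}$$
Lemma 3 completes the estimates. The running time follows from Remark 1 and Lemma 5. □

**Remark 2.** Ramp times of different orders cost only a logarithmic factor. Replace the ramp condition by $w_i/\tau\le D_i,U_i\le w_i$ and $1/\kappa\le U_i/D_i\le\kappa$. Sort the units into at most $2+\log_2\tau$ dyadic classes of $w_i/\min\{D_i,U_i\}$, and run Steps 2–4 in each class. By (6) and Hölder's inequality, Theorem 1 holds with $\Gamma$ replaced by $N^{1/4}(2+\log_2\tau)^{3/4}$.

## 4 Optimality of the S-S algorithm

We need a sign matrix that remains hard to balance when switches are allowed. Three standard inequalities are used:

- (McDiarmid) Suppose that each of $n$ independent variables affects a function by at most $b$. Then a deviation of $a$ from the mean, in a given direction, has probability at most $\exp(-2a^2/(nb^2))$.
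- (Khintchine) For independent uniform signs, $\mathbb E|\sum_k\pm z_k|\ge\|z\|_2/\sqrt2$.
- (Doob) The expected largest absolute partial sum of $M$ such signs is at most $2\sqrt M$.

**Lemma 6.** Let $\varepsilon\in(0,1]$, $p\ge1$, $M=\lceil3000/\varepsilon\rceil p$ and $c_\varepsilon=10^{-5}\varepsilon$. With probability at least $2/3$, a uniformly random $\Xi\in\{\pm1\}^{p\times M}$ has the following property. If $z\in\{-6,\dots,6\}^{p\times M}$ has at most $c_\varepsilon p$ switches, and its first column has at least $\varepsilon p$ nonzero entries, then
$$\sum_{m=1}^M\Big|\sum_{k=1}^p\Xi_{k,m}z_{k,m}\Big|\ge c_\varepsilon M\sqrt p.$$

**Proof** Fix the first column and let $Y=\sum_m|\sum_k\Xi_{k,m}z_{k,1}|$. Then $\mathbb EY\ge M\sqrt{\varepsilon p/2}$, and each entry of $\Xi$ affects $Y$ by at most $12$. Hence $Y\ge M\sqrt{\varepsilon p/8}$, except with probability $\exp(-\varepsilon M/576)$. There are at most $13^p$ first columns, so this holds for all of them with probability at least $0.9$.

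Put $S=c_\varepsilon p$. Fix $u\in\{\pm1\}^M$ and nonnegative integers $n_k$ with $\sum_kn_k\le S$. Let $Z$ be the maximum of
$$\sum_{k,m}u_m\Xi_{k,m}(z_{k,m}-z_{k,1})$$
over the arrays with at most $n_k$ switches in row $k$. Each switch contributes a tail sum of random signs with a coefficient of size at most $12$. Thus $\mathbb EZ\le24S\sqrt M\le24M\sqrt S$.

Moreover, $Z$ depends on at most $SM$ entries of $\Xi$, each affecting it by at most $24$. Hence $Z\le48M\sqrt S$, except with probability $\exp(-2M)$. There are at most $2^M4^p$ choices of $u$ and $(n_k)$, so this holds for all of them with probability at least $0.9$.

When both events occur, the sum in the lemma is at least $M\sqrt p\,(\sqrt{\varepsilon/8}-48\sqrt{c_\varepsilon})\ge c_\varepsilon M\sqrt p$. □

**Lemma 7.** Divide an interval of periods into consecutive cells of length at most $1/(32\beta)$. Suppose that $|\Delta x_t|\le\beta$ and $7/32\le e_t\le9/32$, and put $E=\sum_t\big||x_t|-e_t\big|$. Then there is a sign sequence $s$, constant on cells, that has at most $256\beta E$ switches and satisfies $\sum_t|x_t-s_te_t|\le6E$.

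**Proof** In the first period choose the sign so that $sx\ge0$. At the start of each later cell, reverse the current sign exactly when $sx<-1/8$. Then $s_tx_t\ge-5/32$ throughout. If $s_tx_t\ge0$, then $|x_t-s_te_t|=\big||x_t|-e_t\big|$. Otherwise $|x_t-s_te_t|=e_t+|x_t|\le6(e_t-|x_t|)$.

Between a reversal and the preceding one, or the start, $sx$ falls from a nonnegative value to below $-1/8$. It spends at least $\lfloor1/(8\beta)\rfloor\ge1/(16\beta)$ periods in $[-1/8,0)$. Each of them contributes at least $1/16$ to $E$. □

We now encode a linear system in an ED instance. Let $B\in\mathbb Z^{p\times N}$ have row and column $\ell_1$ norms at most $5$, and let $b\in\{0,1\}^p$. Take $\Xi\in\{\pm1\}^{p\times M}$ and an integer $h$ with $1\le h\le\tau/128$. Every unit has
$$[l_i,u_i]=[-\tfrac12,\tfrac12],\qquad x_{i,0}=0,\qquad D_i=U_i=1/\tau,\tag{7}$$
and the cost $f_{i,t}(x)=\big||x|-e_{i,t}\big|$. Thus $L=\kappa=1$.

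For $t\le\tau$, set $e_{i,t}=t/(4\tau)$ and $d_t=0$. Then insert as many *blocks* as fit, each consisting of $M$ cells of $4h$ periods. On each cell let $\varphi$ run through
$$\tfrac1\tau\,(1,\dots,h,\ h-1,\dots,0,\ -1,\dots,-h,\ -h+1,\dots,0).$$
On the $m$th cell of a block, set
$$e_{i,t}=\tfrac14+\tfrac15\varphi_t(B^\top\Xi)_{i,m},\qquad d_t=\tfrac15\varphi_t(b^\top\Xi)_m.$$
After the last block, set $e_{i,t}=1/4$ and $d_t=0$. Then $\pm e_i\in X_i$. If $p\le N$, the schedule $x_i=d/N$ is feasible for (1).

**Lemma 8.** Suppose that every $s\in\{\pm1\}^N$ violates at least $\varepsilon p$ of the equations $Bs=b$, and that $\Xi$ has the property in Lemma 6. If the blocks cover $T'$ periods, then every $x\in X$ satisfies
$$F(x)+\|r(x)\|_1\ge c_\varepsilon'\,T'\min\{\tau/h,\ h\sqrt p/\tau\},$$
where $c_\varepsilon'>0$ depends only on $\varepsilon$.

**Proof** Let $E$ and $I$ be the cost and the total absolute imbalance in one block. Lemma 7 with $\beta=1/\tau$ gives a sign vector $s_m\in\{\pm1\}^N$ for each cell. The array with columns $z_m=Bs_m-b$ has entries in $\{-6,\dots,6\}$ and at most $1280E/\tau$ switches.

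If it has more than $c_\varepsilon p$ switches, then $E\ge c_\varepsilon p\tau/1280$. Otherwise, observe that on cell $m$,
$$\sum_is_{i,m}e_{i,t}-d_t=\tfrac14\sum_is_{i,m}+\tfrac15\varphi_t\sum_k\Xi_{k,m}z_{k,m}.$$
The first half of $\varphi$ is nonnegative with sum $h^2/\tau$, and the second half is its negative. Pairing the two halves and using Lemmas 6 and 7, we obtain
$$6E+I\ge\frac{2h^2}{5\tau}\,c_\varepsilon M\sqrt p.$$
In either case, divide by the block length $4hM$ and sum over the blocks. □

**Theorem 2.** For all positive integers $N,\tau$ and $T\ge2\tau$, there is an instance satisfying Assumption 1 with $L=\kappa=1$ and $q^*=0$, in which every $x\in X$ satisfies
$$F(x)+\|r(x)\|_1\ge cT\min\{\tau,\Gamma\}.$$

**Proof** Put $\gamma=\lfloor\min\{\tau,\Gamma\}/64\rfloor$. If $\gamma\ge256$, take
$$p=\gamma^4,\quad B=(I_p\ \ 0),\quad b=0,\quad\varepsilon=1,\quad h=\lceil\tau/\gamma\rceil\le2\tau/\gamma,$$
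and choose $\Xi$ by Lemma 6. A block has length at most $24000\tau\gamma^3\le T/2$, so $T'\ge T/4$. Since $\tau/h\ge\gamma/2$ and $h\sqrt p/\tau\ge\gamma$, Lemma 8 gives the bound.

If $\gamma<256$, use (7) and the same form of cost, with $d=0$, $e_{1,t}=\min\{t,\tau\}/(4\tau)$ and $e_i=0$ for $i>1$. The triangle inequality gives $F(x)+\|r(x)\|_1\ge\sum_te_{1,t}\ge T/8$, which suffices.

In both cases $d=0$, $F\ge0$ and $F_i(\pm e_i)=0$. Hence $q(\lambda)\le-\sum_i|\lambda^\top e_i|\le0=q(0)$, so $q^*=0$. □

In particular, we obtain the order of the duality gap when imbalance is charged at the price $L$.

**Corollary 1.** Fix $\kappa$, and let $\tau\ge\Gamma$ and $T\ge2\tau$. Over the instances satisfying Assumption 1, the supremum of
$$\min_{x\in X}\{F(x)+L\|r(x)\|_1\}-\max_{\|\lambda\|_\infty\le L}q(\lambda)$$
is $\Theta\big(LT\min\{N^{1/4},(T/\tau)^{1/3}\}\big)$.

**Proof** The lower bound is Theorem 2 with the costs multiplied by $L$. For the upper bound, project the multipliers in Step 1 onto $[-L,L]^T$. Then (4) holds for all $\lambda$ in this box, so $\bar F+L\|\bar r\|_1\le\max_{\|\lambda\|_\infty\le L}q(\lambda)+2LT$. Now apply (6). □

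The next theorem shows that using a bound other than $q^*$, or a method other than splitting, does not improve the order.

**Theorem 3.** There is $c>0$ with the following property. Suppose that a polynomial-time algorithm returns, with probability at least $2/3$, a point $x\in X$ such that
$$F(x)\le v^*+cN^{1/4}T,\qquad\|r(x)\|_1\le cN^{1/4}T,$$
on every instance satisfying Assumption 1 with $L=\kappa=1$ and rational piecewise linear costs. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Proof** Consider 3CNF formulas with three distinct variables per clause and five occurrences of each variable. By [19, Proposition 2.1.2], for some absolute $\varepsilon>0$ it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least an $\varepsilon$ fraction of the clauses.

Let the formula have $p$ clauses, and represent truth values by $\pm1$. A clause with literals $y_1,y_2,y_3$ is satisfied exactly when
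$$y_1+y_2+y_3+y_4+y_5=1$$
for some auxiliary signs $y_4,y_5$. This gives a system $Bs=b$ of the required form. Append as many zero columns as $B$ already has, so that $N=26p/5$. Choose $\Xi$ at random and build the instance with $h=1$, $\tau=128\lceil p^{1/4}\rceil$ and $T=\tau+4M$. It has polynomial size, and $T'\ge T/2$.

If the formula is satisfiable, take $s$ with $Bs=b$, and use the zero columns to arrange $\sum_is_i=0$. Then $x_i=s_ie_i$ is exactly balanced and has cost zero. Hence $v^*=0$, and with probability at least $2/3$ the algorithm achieves $F(x)+\|r(x)\|_1\le2cN^{1/4}T$.

In the other case, Lemmas 6 and 8 show that, with probability at least $2/3$, every $x\in X$ has $F(x)+\|r(x)\|_1\ge c_0N^{1/4}T$, where $c_0>0$ is absolute. For $c<c_0/2$, evaluating the output distinguishes the two cases. □

## 5 An extension to exact power balance

One may hope to remove the imbalance in Theorem 1 when the system has spare capacity and spare ramping capability.

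**Assumption 2.** For some $\sigma\in(0,1/2]$, there is a feasible point $\hat x$ of (1) such that, for all $i$ and $t=1,\dots,T$,
$$l_i+\sigma w_i\le\hat x_{i,t}\le u_i-\sigma w_i,\qquad-D_i+\sigma w_i/\tau\le\Delta\hat x_{i,t}\le U_i-\sigma w_i/\tau.$$

Even under this assumption, the exponent increases. The reason is that a single load curve can impose separate balance requirements on many groups of units.

**Theorem 4.** For every integer $G\ge2$, there is an instance with $N=3G^7$ that satisfies Assumptions 1 and 2 with $L=\kappa=1$ and $\sigma=1/3$, and has
$$v^*-q^*\ge cN^{2/7}T.$$

**Proof** *The instance.* Put $p=G^6$ and $\tau=256G^2$. Take $M=3000p$ and $\Xi$ from Lemma 6 with $\varepsilon=1$. All units satisfy (7). Groups $1,\dots,G$ have $p$ units each, and groups $0$ and $G+1$ have $Gp$ units each.

After $\tau$ initial periods, time is divided as follows:

- A *round* has $G$ periods, and $j(t)\in\{1,\dots,G\}$ is the position of $t$ in its round.
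- A *cell* has four rounds.
- A *phase* has $4G$ cells, of which the middle $2G$ are *active*.

There are $M/(2G)$ phases. Thus there are $M$ active cells, and $T=\tau+8GM\le9GM$. Let $\epsilon_t$ be $1$ in odd phases and $-1$ in even phases.

Group $g$ has the center $\mu_g$, defined by $\mu_{g,t}=0$ for $t\le\tau$ and
$$\Delta\mu_{g,t}=\epsilon_t\operatorname{sign}(j(t)-g)/\tau\qquad(t>\tau),$$
where $\operatorname{sign}0=0$. A phase has $\tau/16$ periods and consecutive phases cancel, so $|\mu_{g,t}|\le1/16$.

For $1\le g\le G$, let $\varphi_g$ vanish outside the active cells. Within each active cell it changes only at the four periods with $j(t)=g$, by $1/\tau,-1/\tau,-1/\tau,1/\tau$ in turn. On such a cell, $\sum_t\varphi_{g,t}=0$ and $\sum_t\varphi_{g,t}^2=2G/\tau^2$. Put $\varphi_0=\varphi_{G+1}=0$.

For the $k$th unit $i$ of a group $g\in\{1,\dots,G\}$, set $e_{i,t}=1/4+\Xi_{k,m}\varphi_{g,t}$ on the $m$th active cell. In all other cases, set $e_{i,t}=\min\{t,\tau\}/(4\tau)$. Writing $g(i)$ for the group of unit $i$, define
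$$f_{i,t}(x)=\big||x-\mu_{g(i),t}|-e_{i,t}\big|,\qquad d=\sum_i\mu_{g(i)}.$$

The sequences $\mu_{g(i)}$ and $e_i$ never change in the same period. Hence $\mu_{g(i)}\pm e_i\in X_i$, and $q^*=0$ as before. Since $\mu_0=-\mu_{G+1}$, the point $\hat x_i=d/N$ satisfies Assumption 2 with $\sigma=1/3$.

*An inequality implied by exact balance.* Let $x$ be feasible for (1), and put $z_g=\sum_{g(i)=g}(x_i-\mu_g)$. Then $\sum_gz_g=0$. Every center with $g\ne j(t)$ moves at a ramp limit, so
$$\epsilon_t\operatorname{sign}(j(t)-g)\,\Delta z_{g,t}\le0\qquad(t>\tau).$$
If $\epsilon_t\Theta_{g,t}$ is nondecreasing in $g$, it follows that $(\Theta_{j(t),t}-\Theta_{g,t})\Delta z_{g,t}\le0$. Summing over $g$ gives
$$\sum_g\Theta_{g,t}\Delta z_{g,t}\ge0.\tag{8}$$

Let $\omega_t$ equal $\epsilon_t/(4G^2)$ on the first quarter of each phase, $-\epsilon_t/(4G^2)$ on the last quarter, and $0$ elsewhere. For signs $u_{g,m}$ chosen below, define
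$$\pi_{g,t}=\begin{cases}u_{g,m}\tau\varphi_{g,t}/(2G^2)&\text{on the $m$th active cell},\\ \omega_t\,g/G&\text{on inactive cells},\end{cases}\qquad\Theta_{g,t}=\sum_{\tau<t'<t}\pi_{g,t'}.$$
On active cells, $\Theta_{g,t}$ is within $1/(2G)$ of $\epsilon_tg/G$. On inactive cells, it equals $\epsilon_tg/G$ times a number in $[0,1]$ that does not depend on $g$. Thus (8) applies. Since $\Theta_{g,\tau+1}=\Theta_{g,T+1}=0$, summation by parts gives
$$\sum_g\sum_{t>\tau}\pi_{g,t}z_{g,t}\le0.\tag{9}$$

*The cost.* Apply Lemma 7 to each $x_i-\mu_{g(i)}$ on $t>\tau$, with $\beta=2/\tau$. This gives signs $s_{i,t}$ with $S\le2F(x)/G^2$ switches in total. Since $|\pi_{g,t}|\le1/(2G^2)$, inequality (9) implies
$$\sum_i\sum_{t>\tau}\pi_{g(i),t}\,s_{i,t}e_{i,t}\le3F(x)/G^2.$$

On inactive cells $e_{i,t}=1/4$. The partial sums of $\omega$ are bounded by $1$, and its total sum is zero. Summation by parts therefore shows that these cells contribute at least $-S$ to the left side.

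For $1\le g\le G$, let $Z_{g,m}=\sum_k\Xi_{k,m}s^g_{k,m}$, where $s^g_{k,m}$ is the sign of the $k$th unit of group $g$ on active cell $m$. This group and cell contribute $u_{g,m}Z_{g,m}/(G\tau)$. Choosing $u_{g,m}$ so that this is nonnegative, we obtain
$$\frac1{G\tau}\sum_{g,m}|Z_{g,m}|\le5F(x)/G^2.$$

If $S>c_1pG/2$, where $c_1=10^{-5}$, then $F(x)\ge c_1pG^3/4$. Otherwise at least $G/2$ of the groups $1,\dots,G$ have at most $c_1p$ switches. Lemma 6 then bounds the left side below by $c_1M\sqrt p/(2\tau)=c_1MG/512$. In both cases $F(x)\ge cMG^3\ge cN^{2/7}T$. □

For an upper bound, we need a repair estimate whose constant does not depend on $N$, $T$ or $\tau$.

**Lemma 9.** Suppose that Assumptions 1 and 2 hold. For $z\in X$, put $r=r(z)$ and $r_0=0$. The $\ell_1$ distance from $z$ to the feasible set of (1) is at most $15\kappa\sigma^{-3}(\|r\|_1+\tau\|\Delta r\|_1)$.

**Proof** Let $x$ be a feasible point nearest to $z$, and let $\mathcal C$ be the cone of feasible directions of the polytope $X$ at $x$. Put $\beta=2\tau/(2\tau+\sigma)$. Fix $t$, and define $\theta_k=\beta^{|k-t|}$ and $\psi^t_k=\theta_k\mathbf 1_{k\ge t}$. Note that $|\Delta\theta_k|\le\sigma\theta_k/(2\tau)$ and $\sum_k\theta_k\le5\tau/\sigma$.

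Let $J=\{i\mid\Delta x_{i,t}<U_i\}$, $W=\sum_iw_i$ and $W_J=\sum_{i\in J}w_i$. Since $x$ and $\hat x$ have the same total output,
$$\sigma W/\tau\le\sum_i(U_i-\Delta x_{i,t})\le2\kappa W_J/\tau.$$
Define
$$v_{i,k}=\frac1{W_J}\Big(\frac{\theta_k}{\sigma}(\hat x_{i,k}-x_{i,k})+\mathbf 1_{i\in J}\,w_i\psi^t_k\Big).$$

We check that $v\in\mathcal C$. At an active output bound, the first term in parentheses points inward by at least $\theta_kw_i$, which dominates the second term. At an active ramp bound, the increment of the first term points inward by at least $\theta_kw_i/(2\tau)$. This dominates the increment of the second term when $k\ne t$. When $k=t$, the second term jumps upward, and only for units whose upper ramp bound is inactive.

Moreover, $\sum_iv_i=\psi^t$ and
$$\|v\|_1\le(2\kappa/\sigma^2+1)\,5\tau/\sigma\le15\kappa\tau/\sigma^3.$$
The symmetric construction produces $-\psi^t$.

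Now $r=\sum_t(r_t-\beta r_{t-1})\psi^t$, and the absolute values of these coefficients sum to at most $\|\Delta r\|_1+\|r\|_1/\tau$. Hence some $v\in\mathcal C$ has $\sum_iv_i=-r$, with $\|v\|_1$ at most the stated bound. For small $\eta>0$, the point $x+\eta(z-x+v)$ is feasible. By the choice of $x$,
$$\|z-x\|_1\le(1-\eta)\|z-x\|_1+\eta\|v\|_1,$$
so $\|z-x\|_1\le\|v\|_1$. □

**Theorem 5.** Suppose that Assumptions 1 and 2 hold. After Step 1 of the S-S algorithm, let each unit choose a member $z_i$ of its list uniformly and independently. Let $x$ be a feasible point of (1) nearest to $z$ in the $\ell_1$ norm, computed by linear programming. Then
$$v^*\le\mathbb EF(x)\le q^*+C\kappa^2\sigma^{-3}L\sqrt N\,T.$$

**Proof** We have $\mathbb EF(z)=\bar F$ and $\mathbb E\,r(z)=\bar r$. Independence and Lemma 3 give
$$\mathbb E|r_t(z)|\le\sqrt N+1,\qquad\tau\,\mathbb E|\Delta r_t(z)|\le\kappa\sqrt N+2.$$
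The claim follows from Lemmas 3 and 9 and the Lipschitz continuity of the costs. □

## 6 Conclusions

For feasible ED problems with Lipschitz costs and comparable ramp times, splitting followed by splicing gives excess cost and imbalance $O(N^{1/4})$ per period, uniformly in the horizon and the time resolution. This order is optimal relative to the Lagrangian bound. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is also optimal among polynomial-time algorithms.

The following problems are not settled here.

(i) Determine the exponent for exact balance under Assumptions 1 and 2. Theorems 4 and 5 only place it in $[2/7,1/2]$.

(ii) Decide whether the lower bounds persist for time-independent costs, such as those in [1].

(iii) Reduce the number of splitting iterations and test the method numerically. The running time has not been optimized.
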